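# Exact Berry–Esseen asymptotics for non-ergodic Ornstein–Uhlenbeck processes driven by general Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares estimation of the drift $\theta>0$ of an Ornstein–Uhlenbeck process with Gaussian noise. For an arbitrary continuous noise and every finite horizon $T$, we determine up to absolute constants the total variation distance from the estimator to the family of Cauchy laws. This yields a necessary and sufficient condition for a Cauchy limit. For the fractional-type noises considered by Y. Lu, the distance is asymptotic to an explicit multiple of $T^2e^{-\theta T}$. The distance to the limiting Cauchy law is $O(T^{H-1})$, and this order is attained. For discrete observations we obtain limit laws for every bounded mesh. When $H<1/2$, one of the two usual discrete estimators passes, at an explicit critical mesh, from a Cauchy limit to a skewed limit and then to a one-sided one.

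## 1. Introduction

Let $G$ be a centered Gaussian process with continuous paths, $G_0=0$ and covariance $R$. We are concerned with the estimation of $\theta>0$ in
$$dX_t=\theta X_t\,dt+dG_t,\qquad X_0=0. \tag{1.1}$$

In the ergodic case $\theta<0$, both asymptotic normality and Berry–Esseen bounds are available for many noises; see [11, 7, 10].

In the non-ergodic case the typical limit is Cauchy. This goes back to White [19] and Anderson [2] for autoregressions, as does the approximation of the error by a ratio of two linear functionals of the noise. For (1.1), the limit was obtained in [4] for fractional Brownian motion (fBm) with $H>1/2$, and in [1] for weighted fBm. El Machkouri, Es-Sebaiy and Ouknine [9] proved it under four assumptions: Hölder paths, polynomial growth, a positive limiting variance, and asymptotic decorrelation. Lu [13] derived all four from a single condition on $R$.

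For discrete data, [13] obtains consistency and $\sqrt{T_n}$-tightness under restrictions on the mesh, using [20]. Limit laws from discrete data are known for fBm [12] and for autoregressions with dependent errors [14, 6]. For Brownian noise, sharp large deviations are given in [5]. We know of no earlier sharp rate for the Cauchy approximation, even for Brownian noise.

Our first theorem makes no structural assumption on $G$. The other two use the hypothesis below. Write $R_H$ for the covariance of fBm. When $EG_t^2$ grows at most polynomially, put
$$\zeta=\theta\int_0^\infty e^{-\theta t}G_t\,dt,\qquad v=(E\zeta^2)^{1/2},\qquad \eta_T=\int_0^Te^{-\theta(T-t)}dG_t,$$
the last integral being defined by integration by parts.

**Hypothesis 1.1.** We have $v>0$, and for some $H\in(0,1)$ and $C_0\ge0$,
$$R(s,t)=R_H(s,t)+\int_0^s\!\!\int_0^t\Phi(x,y)\,dy\,dx,\qquad |\Phi(x,y)|\le C_0(xy)^{H-1}.$$

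This is the integrated form of Hypothesis 1.1 of [13], with $H=1/2$ now allowed. The condition $v>0$ is implicit in [13], where the scale of the limit has $v$ in its denominator. We set $\sigma^2=H\Gamma(2H)\theta^{-2H}$.

With $t_j=j\Delta_n$ and $T_n=n\Delta_n$, the estimators are
$$\tilde\theta_T=\frac{X_T^2}{2\int_0^TX_t^2dt},\qquad 
\check\theta_n=\frac{X_{T_n}^2}{2\Delta_n\sum_{j=1}^nX_{t_{j-1}}^2},\qquad
\hat\theta_n=\frac{\sum_{j=1}^nX_{t_{j-1}}(X_{t_j}-X_{t_{j-1}})}{\Delta_n\sum_{j=1}^nX_{t_{j-1}}^2}.$$
The first two have the form
$$\theta_\nu=\frac{X_T^2}{2\|X\|^2},$$
where $\nu$ is a finite measure on $[0,T]$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$.

For $\operatorname{Im}z>0$, let $\mathcal C_z$ be the Cauchy law with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$, so that $\mathcal C_{\mathrm i}$ is standard. Let $d_{TV}$ and $d_K$ be the total variation and Kolmogorov distances. The distance from a random variable $S$ to the Cauchy family is
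$$D(S)=\inf_z d_{TV}(S,\mathcal C_z).$$

Let $K$ be the covariance of $X$, and let $b(t)=K(t,T)/\sqrt{K(T,T)}$. Let $\Sigma$ be the operator on $L^2(\nu)$ with kernel $K(s,t)-b(s)b(t)$, and let $\tau=\langle b,\Sigma b\rangle^{1/2}$. We call the model *nondegenerate* if $K(T,T)>0$ and $\tau>0$. In that case define
$$\varepsilon=\frac{\operatorname{tr}\Sigma}{2\tau},\qquad q=\varepsilon-\frac{\|\Sigma b\|^2}{2\tau^3}\in[0,\varepsilon],\qquad
\lambda=\frac q{2\pi}\log(1+\varepsilon^{-2}),\qquad z=\frac{K(T,T)}{2(\|b\|^2-2\mathrm i\tau)}. \tag{1.2}$$

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that, in every nondegenerate model:*

1. *each of $D(\theta_\nu)$, $d_{TV}(\theta_\nu,\mathcal C_z)$ and $d_K(\theta_\nu,\mathcal C_z)$ differs from $\lambda$ by at most $C\varepsilon$;*
2. *$d_K(\theta_\nu,\mathcal C_w)\ge c\min(1,\varepsilon)$ for every Cauchy law $\mathcal C_w$.*

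*In particular, the three distances in (1) lie between two absolute positive multiples of $\min(1,\lambda+\varepsilon)$.*

When $v>0$, put
$$\beta_T=E[\eta_T\zeta]/v,\qquad \varsigma_T=(E\eta_T^2-\beta_T^2)^{1/2},\qquad w_T=\beta_T+\mathrm i\varsigma_T. \tag{1.3}$$
If $\varsigma_T>0$, then $v\eta_T/\zeta$ has law $\mathcal C_{w_T}$.

**Corollary 1.3.** *(a) Along any sequence of nondegenerate models, some deterministic affine normalization of $\theta_\nu$ has a Cauchy limit in law if and only if $\varepsilon\to0$. Every such convergence holds in total variation.*

*(b) Suppose that $EG_t^2=O((1+t)^p)$ for some $p\ge0$, and that $v>0$. Then for all large $T$ with $\varsigma_T>0$,*
$$d_{TV}\big(e^{\theta T}(\tilde\theta_T-\theta),\,2\theta\eta_T/\zeta\big)\le C\,T^{p+2}e^{-\theta T}/\varsigma_T,$$
*where $C$ does not depend on $T$.*

Of the four assumptions of [9], part (b) keeps only polynomial growth.

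The limit theorem of [13] states that
$$\tilde S_T=\frac{v}{2\theta\sigma}e^{\theta T}(\tilde\theta_T-\theta)$$
converges in law to $\mathcal C_{\mathrm i}$. We sharpen it as follows.

**Theorem 1.4.** *Under Hypothesis 1.1, as $T\to\infty$,*
$$D(\tilde\theta_T)\sim d_{TV}(\tilde S_T,\mathcal C_{w_T/\sigma})\sim d_K(\tilde S_T,\mathcal C_{w_T/\sigma})\sim\frac{\sigma}{\pi v}(\theta T)^2e^{-\theta T}, \tag{1.4}$$
$$d_{TV}(\tilde S_T,\mathcal C_{\mathrm i})=\frac{1+o(1)}{\pi\sigma}|w_T-\mathrm i\sigma|+O(T^2e^{-\theta T})=O(T^{H-1}). \tag{1.5}$$

For discrete observations, let $r$ be the covariance function of the stationary process $\int_{-\infty}^te^{-\theta(t-u)}dB^H_u$, where $B^H$ is fBm. Put $\rho=e^{\theta\Delta_n}$ and
$$\check S_n=\frac v\sigma\,\frac{\Delta_n\rho^{n-1}}{\rho^2-1}\Big(\check\theta_n-\frac{\rho^2-1}{2\Delta_n}\Big),\qquad
\hat S_n=\frac v\sigma\,\frac{\Delta_n\rho^{n}}{\rho^2-1}\Big(\hat\theta_n-\frac{\rho-1}{\Delta_n}\Big),$$
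$$a_n=\frac{n(\rho\sigma^2-r(\Delta_n))}{\sigma v}\,e^{-\theta T_n}.$$
Let $\Lambda_a$ be the law of $\xi/Z+a/Z^2$, where $\xi,Z$ are independent standard normal variables. It is a boundary case of the normal inverse Gaussian laws [3], and $\Lambda_0=\mathcal C_{\mathrm i}$.

**Theorem 1.5.** *Assume Hypothesis 1.1, $\sup_n\Delta_n<\infty$ and $T_n\to\infty$.*

1. *We have $d_{TV}(\check S_n,\mathcal C_{\mathrm i})=O(T_n^{H-1})$ and*
$$D(\check\theta_n)\sim\frac\sigma{\pi v}\,\frac{\sinh(\theta\Delta_n)}{\theta\Delta_n}\,(\theta T_n)^2e^{-\theta T_n}.$$
2. *If $a_n\to0$, then $D(\hat\theta_n)\sim\pi^{-1}a_n\log(1/a_n)$ and $d_{TV}(\hat S_n,\mathcal C_{\mathrm i})=O(T_n^{H-1}+a_n\log(1/a_n))$.*
3. *If $a_n\to a\in(0,\infty)$, then $d_{TV}(\hat S_n,\Lambda_{-a})\to0$.*
4. *If $a_n\to\infty$, then $\hat S_n/a_n\to-v^2/\zeta^2$ in probability.*

The following examples are verified at the end of Section 3.

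**Example 1.6.** Let $H\ne1/2$. For fBm and for sub-fractional Brownian motion, respectively,
$$d_{TV}(\tilde S_T,\mathcal C_{\mathrm i})\sim\frac{|2H-1|}{\pi\Gamma(2H)}(\theta T)^{2H-2},\qquad 
d_{TV}(\tilde S_T,\mathcal C_{\mathrm i})\sim\frac{|2H-1|}{2\pi\Gamma(2H)}(2\theta T)^{2H-2}.$$

**Example 1.7.** Let $G_t=B^H_t+\xi t^H$, with $\xi$ standard normal and independent of $B^H$. Then
$$d_{TV}(\tilde S_T,\mathcal C_{\mathrm i})\sim \frac{H^2\Gamma(H)}{\pi\sigma v\,\theta^{H+1}}\,T^{H-1}.$$
Thus the order in (1.5) cannot be improved for any $H$.

**Example 1.8.** For Brownian noise, both distances from $\tilde S_T$ to $\mathcal C_{\mathrm i}$ are asymptotic to $\pi^{-1}(\theta T)^2e^{-\theta T}$. With a fixed mesh, $\hat S_n$ is White's statistic for a Gaussian autoregression with root $\rho>1$. Both of its distances to $\mathcal C_{\mathrm i}$ are asymptotic to
$$\pi^{-1}(\rho-\rho^{-1})(\log\rho)\,n^2\rho^{-n}.$$

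**Example 1.9.** Let $R(s,t)=s^\alpha+t^\alpha-(s+t)^\alpha$ with $0<\alpha<1$. As Lu observes, neither [13] nor [9] gives a limit law for this noise. By Corollary 1.3(b), $T^{1-\alpha/2}e^{\theta T}(\tilde\theta_T-\theta)$ converges in total variation to the centered Cauchy law of scale $\sqrt{(2\theta)^\alpha/\Gamma(\alpha)}$.

**Remark 1.10.** Suppose $\Delta_n\to0$. The proof of Lemma 3.6 shows that
$$a_n\sim(\sigma v)^{-1}\big(\theta\sigma^2T_n+\tfrac12n\Delta_n^{2H}\big)e^{-\theta T_n}.$$
Hence $a_n\to0$ if $H\ge1/2$, or if $n\Delta_n^{1+\alpha}\to\infty$ for some $\alpha>0$, as assumed in [13]. For $H<1/2$, all of the cases (2)–(4) occur. When $a_n\to0$, Theorem 1.5 gives
$$\hat\theta_n-\theta=\tfrac12\theta^2\Delta_n(1+o(1))+O_P(e^{-\theta T_n}),\qquad \check\theta_n-\theta=\theta^2\Delta_n(1+o(1))+O_P(e^{-\theta T_n}).$$
The errors multiplied by $\sqrt{T_n}$ are then tight exactly when $n\Delta_n^3$ is bounded. Under the condition $n\Delta_n^3\to0$ of [13], they tend to zero in probability.

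## 2. Preliminary

We write $\|\cdot\|_2$ for the norm of $L^2(P)$, $\|\cdot\|_1$ for that of $L^1(\mathbb R)$, and $f_0(x)=1/(\pi(1+x^2))$.

**Lemma 2.1.** *Let $z,w$ lie in the upper half-plane, and put $\delta=|z-w|/|z-\bar w|$.*

1. *An invertible real Möbius map $\Theta$ sends $\mathcal C_z$ to the Cauchy law whose parameter is whichever of $\Theta(z)$, $\overline{\Theta(z)}$ lies in the upper half-plane.*
2. *$d_{TV}(\mathcal C_z,\mathcal C_w)=\frac2\pi\arcsin\delta$.*
3. *$|d\mathcal C_z/d\mathcal C_w-1|\le2\delta/(1-\delta)$.*

Part (1) is from McCullagh [15]. Part (2) is the formula of Nielsen and Okamura [16, §2.4.3], who write it with an arctangent. For (3), the map $x\mapsto(x-w)/(x-\bar w)$ turns the density ratio into a Poisson kernel of the disc at radius $\delta$. That kernel lies between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$.

Suppose that $EG_t^2$ grows at most polynomially, and let
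$$Y_t=\theta\int_0^\infty e^{-\theta u}(G_{t+u}-G_t)\,du.$$
Since $X_t=G_t+\theta\int_0^te^{\theta(t-u)}G_u\,du$, we have
$$X_t=e^{\theta t}\zeta-Y_t,\qquad Y_0=\zeta,\qquad dY_t=\theta Y_t\,dt-dG_t. \tag{2.1}$$

If $G$ is fBm, time reversal shows that $Y$ is stationary with covariance $r$. By [8, Theorem 2.3 and Remark 2.4], $r(0)=\sigma^2$ and, as $t\to\infty$,
$$r(t)\sim H(2H-1)\theta^{-2}t^{2H-2}\qquad(H\ne1/2). \tag{2.2}$$
For $H=1/2$ we have $r(t)=e^{-\theta|t|}/(2\theta)$.

Put $y_t(x)=e^{-\theta(x-t)}\mathbf 1_{x\ge t}$. Under Hypothesis 1.1, Fubini's theorem gives
$$E[Y_sY_t]-r(t-s)=\iint y_s(x)y_t(x')\Phi(x,x')\,dx\,dx'=O\big((1+s)^{H-1}(1+t)^{H-1}\big). \tag{2.3}$$

**Notation.** We treat the two observation schemes together, using a mesh $\Delta\in[0,\Delta_0]$.

- If $\Delta=0$, then $\nu$ is Lebesgue measure on $[0,T]$, $m=\theta$ and $\eta=\eta_T$.
- If $\Delta>0$, then $T=n\Delta$, $\nu$ has mass $\Delta$ at each of $t_0,\dots,t_{n-1}$, $m=(\rho^2-1)/(2\Delta)$, and $\eta=\sum_{j=1}^n\omega(t_{j-1})(X_{t_j}-\rho X_{t_{j-1}})$.

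In both cases
$$\rho=e^{\theta\Delta},\qquad \omega(t)=e^{-\theta(T-t)},\qquad N=ve^{\theta T},$$
and $w=\beta+\mathrm i\varsigma$ is defined from $\eta$ as in (1.3). The numbers $m$ and $\rho$ are bounded above and away from zero. Direct calculation, with integration or summation by parts in (2.1), gives
$$2m\|\omega\|^2=1-e^{-2\theta T},\qquad \rho\eta=2m\langle\omega,Y\rangle-Y_T+e^{-\theta T}\zeta. \tag{2.4}$$

Constants may change from line to line. They are absolute up to the end of the proof of Theorem 1.2. After that they may depend on $\theta$, $\Delta_0$ and the law of $G$.

## 3. Proofs of Theorems 1.2, 1.4 and 1.5

We first prove an expansion for ratios of Gaussian quadratic polynomials. The opening lemma is a simple instance of the integration by parts method for total variation; compare [17].

**Lemma 3.1.** *Let $\xi$ be standard normal. Let $\varphi$ be locally Lipschitz, with $\varphi$ and $\varphi'$ of polynomial growth. Then*
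$$d_{TV}(\xi+\varphi(\xi),\xi)\le\tfrac12E\big(|\xi\varphi(\xi)|+|\varphi'(\xi)|\big).$$

*Proof.* Let $\psi$ be continuous with $|\psi|\le1$, and let $\Psi'=\psi$. Gaussian integration by parts gives
$$E[\psi(\xi+\varphi)(1+\varphi')]=E[\xi\Psi(\xi+\varphi)],\qquad E\psi(\xi)=E[\xi\Psi(\xi)].$$
Subtract, use that $\Psi$ is 1-Lipschitz, and take the supremum over $\psi$. ∎

Let $Z,\xi$ be independent standard normal variables, and let $u$ be a unit vector in a separable Hilbert space. For scalars $F_0,p_0,p_1$ and vectors $V_0,V_1$, put
$$U=\frac{\xi Z+F}{\|Zu+V\|^2},\qquad F=F_0+p_0\xi+p_1\xi^2,\qquad V=V_0+\xi V_1. \tag{3.1}$$

**Lemma 3.2.** *Suppose the coefficients in (3.1) are deterministic. Put $a=F_0$ and $\kappa=|p_0|+|p_1|+\|V_0\|+\|V_1\|$. Then*
$$d_{TV}(U,\Lambda_a)\le C\sqrt{\kappa(\kappa+|a|)}.$$

*Proof.* Put $p=p_0+p_1\xi$, $l=\langle u,V\rangle$ and $k=p-l$. These are functions of $\xi$, and
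$$U=\frac{\xi(Z+p)+a}{(Z+l)^2+\|V\|^2-l^2}.$$
Let $U_1$ be obtained by replacing $Z$ with $Z+p-2l$. Given $\xi$, this shifts a standard normal variable, so $d_{TV}(U,U_1)\le E|p-2l|\le C\kappa$.

With $y_1=2k/Z$ and $y_2=(k^2+\|V\|^2-l^2)/Z^2\ge0$, we have
$$ZU_1=\frac{\xi(1+y_1)+a/Z}{1+y_1+y_2}.$$
Define
$$\varphi=-\frac{\xi y_2+(a/Z)(y_1+y_2)}{\max(1+y_1+y_2,\,1/2)},\qquad U_2=\frac{\xi+\varphi}Z+\frac a{Z^2}.$$
Then $U_1=U_2$ whenever $|y_1|\le1/2$. Hence $P(U_1\ne U_2)\le P(|Z|<4|k|)\le C\kappa$.

Fix $Z$ with $t=\kappa/|Z|\le1$, and let primes denote derivatives in $\xi$. We have
$$|y_1|+|y_1'|\le Ct(1+|\xi|),\qquad |y_2|+|y_2'|\le Ct^2(1+|\xi|)^2.$$
Therefore
$$|\varphi|+|\varphi'|\le C\Big(t^2+\frac{t|a|}{|Z|}\Big)(1+|\xi|)^5=C\,\frac{\kappa(\kappa+|a|)}{Z^2}(1+|\xi|)^5.$$
Apply Lemma 3.1 conditionally on $Z$, and use the trivial bound $1$ when $|Z|<\kappa$. This gives
$$d_{TV}(U_2,\Lambda_a)\le C\,E\min\big(1,\kappa(\kappa+|a|)Z^{-2}\big).$$
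The lemma follows because $E\min(1,x^2/Z^2)\le2x$ for $x\ge0$. ∎

**Lemma 3.3.** *The law $\Lambda_a$ has a density $f_a$, the map $a\mapsto f_a$ is continuous in $L^1$, and*
$$\int\big|f_a(x)-f_0(x)\big(1+ax\mathbf 1_{|ax|\le1}\big)\big|\,dx\le C|a|.$$

*Proof.* Conditioning on $Z=t$ and substituting $s=(1+x^2)t^2/2$ gives
$$f_a(x)=\frac1{2\pi}\int|t|e^{-t^2/2-(xt-a/t)^2/2}dt=f_0(x)\,e^{ax}\,k\big(|a|\sqrt{1+x^2}\big),$$
where $k(y)=\int_0^\infty e^{-s-y^2/(4s)}ds$. Continuity follows from Scheffé's lemma.

The inequality is trivial if $a=0$ or $|a|>1$, so let $0<|a|\le1$. From $1-e^{-x}\le x^{3/4}$ we get $0\le1-k(y)\le Cy^{3/2}$. On $I=\{|ax|\le1\}$, the integrand is therefore at most $C|a|^{3/2}(1+x^2)^{-1/4}$. Its integral over $I$ is at most $C|a|$.

Since $xf_0(x)$ is odd and both densities have mass one, it follows that
$$\int_{I^c}f_a\le\int_{I^c}f_0+C|a|\le C|a|.$$
This bounds the contribution of $I^c$. ∎

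**Proposition 3.4.** *In (3.1), let $p_1,V_1$ be deterministic, and let $(F_0,p_0,V_0)$ be square integrable and independent of $(Z,\xi)$. Put $q=EF_0$. Then $|q-EF|^2\le\operatorname{Var}F$, and the following hold.*

*(a) If $\varepsilon>0$ and $EF^2+E\|V\|^2\le3\varepsilon^2$, then each of $D(U)$, $d_{TV}(U,\mathcal C_{\mathrm i})$ and $d_K(U,\mathcal C_{\mathrm i})$ is within $C\varepsilon$ of $\lambda=\frac{|q|}{2\pi}\log(1+\varepsilon^{-2})$.*

*(b) Along any sequence with $\|F-a\|_2\to0$ and $E\|V\|^2\to0$, we have $d_{TV}(U,\Lambda_a)\to0$.*

*Proof.* By independence,
$$EF=q+p_1,\qquad \operatorname{Var}F=\operatorname{Var}F_0+Ep_0^2+2p_1^2,\qquad E\|V\|^2=E\|V_0\|^2+\|V_1\|^2.$$
This proves the first assertion. With $\bar\kappa^2=\operatorname{Var}F+E\|V\|^2$, it also gives $\|\kappa\|_2\le2\bar\kappa$ and $\|F_0-EF\|_2\le\bar\kappa$. Condition on $(F_0,p_0,V_0)$ and apply Lemma 3.2. For every Borel set $B$,
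$$\Big|P(U\in B)-E\int_Bf_{F_0}\Big|\le C\sqrt{\bar\kappa(\bar\kappa+|EF|)}. \tag{3.2}$$
Part (b) follows from (3.2) and the continuity in Lemma 3.3.

In case (a), the right side of (3.2) and $\|F_0\|_2$ are at most $C\varepsilon$. By Lemma 3.3 we may replace $f_{F_0}(x)$ with $f_0(x)(1+F_0x\mathbf 1_{|F_0x|\le1})$, at a cost of $C\varepsilon$. Since $|x|f_0(x)\le1/(\pi|x|)$, changing the cutoff to $|x|\le1/\varepsilon$ costs at most
$$\tfrac2\pi E\big[|F_0|\,\big|\log(|F_0|/\varepsilon)\big|\big]\le\tfrac2\pi\varepsilon\,(1+EF_0^2/\varepsilon^2)\le C\varepsilon.$$
Thus
$$\sup_B\Big|P(U\in B)-\int_B(f_0+g)\Big|\le C\varepsilon,\qquad g(x)=qxf_0(x)\mathbf 1_{|x|\le1/\varepsilon}. \tag{3.3}$$
We have $\sup_B|\int_Bg|=\frac12\|g\|_1=\lambda$, and the supremum is attained at $B=(-\infty,0]$. This proves the claims for $d_{TV}$ and $d_K$, and the upper bound for $D$.

For the lower bound on $D$, we may assume that $\varepsilon$ is below a small absolute constant, since otherwise $\lambda\le C\varepsilon$. Then $\lambda\le1/6$. Let $f$ be a Cauchy density and $d=\frac12\|f-f_0\|_1$. By (3.3), it suffices to prove
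$$\|f-f_0-g\|_1\ge2\lambda-C\varepsilon.$$
If $d\ge1/3$, this follows from the triangle inequality. If $d<1/3$, Lemma 2.1 gives $|f-f_0|\le2\pi d\,f_0$. Hence
$$\int_{|x|>4}|f-f_0|\le d\le\int_{|x|\le4}|f-f_0|.$$
Consequently
$$\|f-f_0-g\|_1\ge\int_{|x|\le4}\big(|f-f_0|-|g|\big)+\int_{|x|>4}\big(|g|-|f-f_0|\big)\ge2\lambda-2\int_{|x|\le4}|g|.$$
The last integral is at most $C|q|\le C\varepsilon$. ∎

*Proof of Theorem 1.2.* Put $Z=X_T/\sqrt{K(T,T)}$ and $W=X-Zb$. The process $W$ is independent of $Z$ and has covariance operator $\Sigma$. Set
$$\xi=\langle b,W\rangle/\tau,\qquad F=\|W\|^2/(2\tau).$$
Expanding $\|Zb+W\|^2$ gives the exact identity
$$\theta_\nu=\Theta(U),\qquad U=\frac{\xi Z+F}{Z^2},\qquad \Theta(x)=\frac{K(T,T)}{2(\|b\|^2+2\tau x)}. \tag{3.4}$$

Write $W=W_0+\xi h$ with $h=E[W\xi]=\Sigma b/\tau$. Then $W_0$ is independent of $(Z,\xi)$. So $U$ is as in Proposition 3.4, with $V=0$ and $F_0=\|W_0\|^2/(2\tau)$. Here $EF=\varepsilon$, and $EF_0$ is the number $q$ of (1.2). Also $EF^2\le3\varepsilon^2$, since $\operatorname{Var}\|W\|^2=2\operatorname{tr}\Sigma^2$.

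*(1)* The map $\Theta$ preserves total variation, permutes the Cauchy laws, and sends $\mathcal C_{\mathrm i}$ to $\mathcal C_z$. Proposition 3.4(a) therefore gives the claims for $D$ and $d_{TV}$.

Let $x_0=-\|b\|^2/(2\tau)$. Then $U>x_0$ almost surely. The map $\Theta$ is a decreasing bijection from $(x_0,\infty)$ to $(0,\infty)$, and it is negative below $x_0$. Hence $d_K(\theta_\nu,\mathcal C_z)$ and $d_K(U,\mathcal C_{\mathrm i})$ differ by at most
$$\mathcal C_{\mathrm i}((-\infty,x_0))\le\frac{2\tau}{\pi\|b\|^2}\le\frac{4\varepsilon}\pi.$$
The last step uses $\tau^2\le\|b\|^2\operatorname{tr}\Sigma$.

*(2)* Up to endpoints, a Möbius map sends a half-line to an interval or the complement of one. It therefore changes Kolmogorov distances by at most a factor $2$. So it suffices to show that $d_K(U',\mathcal C_w)\ge c\varepsilon'$ for all $w$, where
$$U'=U/(1+\varepsilon),\qquad \varepsilon'=\varepsilon/(1+\varepsilon).$$

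Since $|U'|\le|\xi/Z|+(F/\varepsilon)Z^{-2}$, there is an absolute constant $C_1\ge1$ with $P(|U'|\ge C_1)\le1/8$. We may assume $d_K(U',\mathcal C_w)<1/8$. The quartiles $\operatorname{Re}w\pm\operatorname{Im}w$ then lie in $[-C_1,C_1]$. Thus
$$\mathcal C_w((x,\infty))\le C_1/x\qquad(x\ge2C_1).$$

The Paley–Zygmund inequality gives $P(F\ge\varepsilon/2)\ge1/12$. The sign of $Z$ is independent of $(|Z|,\xi,F)$, so for $x\ge1$,
$$P(U'>x)\ge\tfrac12P(F\ge\varepsilon/2)\,P\big(Z^2<\varepsilon'/(2x)\big)\ge c_1\sqrt{\varepsilon'/x}.$$
Take $x=C_2/\varepsilon'$, with $C_2$ a large absolute constant. Then
$$d_K(U',\mathcal C_w)\ge\varepsilon'\big(c_1C_2^{-1/2}-C_1/C_2\big)\ge c\varepsilon'.$$
The final assertion of the theorem follows by combining (1) and (2). ∎

We next evaluate the quantities in (1.2).

**Lemma 3.5.** *Suppose that $EG_t^2$ grows at most polynomially and that $v>0$. Put $Q=1+EY_T^2+E\|Y\|^2$. As $T\to\infty$, uniformly in $\Delta\in[0,\Delta_0]$,*
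$$\operatorname{tr}\Sigma=O(Q),\qquad 2m\tau=N\rho\varsigma+O(Q),\qquad z=m+\frac{2m\rho}Nw+O(Q/N^2).$$

*Proof.* Note that $Q$ grows at most polynomially, and that $|w|=\|\eta\|_2=O(\sqrt Q)$ by (2.4). Let $N_1=\|X_T\|_2$ and $Z=X_T/N_1$. By (2.1),
$$N_1=N+O(\sqrt Q),\qquad \|Z-\zeta/v\|_2=O(\sqrt Q/N).$$
Put $\bar Y=Y-Y_T\omega$ and $g=E[\bar YZ]$. Then $X=X_T\omega-\bar Y$, so
$$b=N_1\omega-g,\qquad W=Zg-\bar Y,\qquad \|g\|^2+\operatorname{tr}\Sigma=E\|\bar Y\|^2=O(Q). \tag{3.5}$$

By (2.4), $2m\langle\omega,\bar Y\rangle=\rho\eta-e^{-2\theta T}X_T$. Take the component of this variable along $Z$, and the norm of its orthogonal part. This gives
$$2m\big(\langle\omega,g\rangle+\mathrm i\|\langle\omega,W\rangle\|_2\big)=\rho w+O(Q/N).$$
From (3.5),
$$\|b\|^2=N_1^2\|\omega\|^2-2N_1\langle\omega,g\rangle+O(Q),\qquad \tau=N_1\|\langle\omega,W\rangle\|_2+O(Q).$$
Therefore
$$2m(\|b\|^2-2\mathrm i\tau)=N_1^2-2N\rho w+O(Q).$$
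The imaginary part gives the estimate for $\tau$. Substitution in (1.2) gives the estimate for $z$. ∎

*Proof of Corollary 1.3.* (a) Convergence in law to a continuous law implies convergence in $d_K$. So $\varepsilon\to0$ is necessary, by Theorem 1.2(2).

If $\varepsilon\to0$, then $d_{TV}(\theta_\nu,\mathcal C_z)\to0$, and $(\theta_\nu-\operatorname{Re}z)/\operatorname{Im}z$ has limit $\mathcal C_{\mathrm i}$. Under any other normalization with a Cauchy limit, the images of $\mathcal C_z$ have the same weak limit. Their quartiles, and hence their parameters, converge. Lemma 2.1(2) then gives convergence in total variation.

(b) Take $\Delta=0$. Here $Q=O(T^{p+1})$. Put $x=Q/(N\varsigma)$. The claim is trivial unless $x$ is below a small constant. In that case Lemma 3.5 gives $\tau\ge cN\varsigma$ and $\varepsilon\le Cx$. By Theorem 1.2,
$$d_{TV}(\tilde\theta_T,\mathcal C_z)\le Cx\log(2+1/x)\le CTx,$$
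where we used $1/x\le CN$. By Lemmas 3.5 and 2.1(2), $\mathcal C_z$ is within $Cx$ of $\mathcal C_{\theta+2\theta w/N}$. The latter is the law of $\theta+2\theta e^{-\theta T}\eta_T/\zeta$. ∎

For $\Delta>0$, define
$$A(x)=\sum_{j=1}^nx_{t_{j-1}}(x_{t_j}-\rho x_{t_{j-1}}),\qquad M=n(\rho\sigma^2-r(\Delta)).$$

**Lemma 3.6.** *Under Hypothesis 1.1, as $T\to\infty$ and uniformly in $\Delta\in[0,\Delta_0]$:*

1. *$\beta=O(T^{H-1})$ and $\varsigma=\sigma+O(T^{2H-2})$;*
2. *$\|Y\|^2/T\to\sigma^2$ in $L^2(P)$, and $\sup_{\|\chi\|_2\le1}\|E[Y\chi]\|^2=o(T)$;*
3. *for $\Delta>0$, $M\ge\theta\sigma^2T$ and $\|A(Y)+M\|_2=o(M)$.*

*Proof.* (1) By (2.4), $\eta$ is the integral of $Y$ against a signed measure of bounded total variation. The variation of this measure on $[0,T/2]$ is $O(e^{-\theta T/2})$. So (2.2) and (2.3) give $E[\eta Y_0]=O(T^{H-1})$. They also show that $E\eta^2$ differs from its value for fBm by $O(T^{2H-2})$.

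For fBm, extend $Y$ to a stationary process on $\mathbb R$. Up to an $L^2$ error $O(e^{-\theta T})$, formula (2.4) expresses $\eta$ as the output of a linear filter applied to $Y$. Its transfer function is
$$\frac{\theta-\mathrm ix}{\theta+\mathrm ix}\quad(\Delta=0),\qquad \frac{\rho e^{-\mathrm i\Delta x}-1}{\rho-e^{-\mathrm i\Delta x}}\quad(\Delta>0).$$
Both have modulus one, so $E\eta^2=\sigma^2+O(e^{-\theta T})$ for fBm. This proves (1).

(2) We have $\nu([0,T])=T$, and $\nu(I)\le|I|+\Delta_0$ for every interval $I$. Since $r(t)\to0$, (2.3) gives
$$E\|Y\|^2=\sigma^2T+o(T),\qquad \operatorname{Var}\|Y\|^2=2\iint(E[Y_sY_t])^2\,\nu(ds)\nu(dt)=o(T^2).$$
The supremum in (2) is bounded by the norm of the covariance operator of $Y$. This is at most its Hilbert–Schmidt norm, which is $o(T)$.

(3) Put $I_j=Y_{t_j}-Y_{t_{j-1}}$ and $d=\sigma^2-r(\Delta)$. Then
$$A(Y)=\tfrac12(Y_T^2-Y_0^2)-\tfrac12\sum_{j=1}^nI_j^2-\frac{\rho-1}\Delta\|Y\|^2,\qquad M=nd+\frac{\rho-1}\Delta\sigma^2T.$$
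Thus $M\ge\theta\sigma^2T$. By (2), it remains to prove
$$\Big\|\sum_jI_j^2-2nd\Big\|_2=o(nd). \tag{3.6}$$

First let $G$ be fBm, and put $\gamma_\Delta(k)=E[I_jI_{j+k}]$. By (2.1), $I_j$ differs from minus the increment of $G$ by $O(\Delta)$ in $L^2$. Hence, uniformly in $k$,
$$\Delta^{-2H}\gamma_\Delta(k)=\gamma(k)+O(\Delta^{1-H}), \tag{3.7}$$
where $\gamma$ is the correlation function of fractional Gaussian noise, and $\gamma(k)\to0$.

In particular $2d=\gamma_\Delta(0)\sim\Delta^{2H}$ as $\Delta\to0$. For $\Delta>0$, $d$ is continuous and positive, because $d=0$ would make $r$ periodic. So $d\ge c\Delta^{2H}$ on $(0,\Delta_0]$.

For $\Delta\ge\delta>0$ we have $|\gamma_\Delta(k)|\le4\sup_{t\ge(k-1)\delta}|r(t)|$. Use (3.7) for $\Delta<\delta$, and let $k\to\infty$ and then $\delta\to0$. This shows that the bounded sequence $\sup_\Delta\Delta^{-2H}|\gamma_\Delta(k)|$ tends to zero.

Now let $G$ be general. Since $|y_{t_j}-y_{t_{j-1}}|\le\mathbf 1_{[t_{j-1},t_j)}+\theta\Delta\, y_{t_j}$, we have
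$$\int|y_{t_j}(x)-y_{t_{j-1}}(x)|\,x^{H-1}dx\le C\Delta^Hj^{H-1}.$$
The identity in (2.3) therefore gives
$$|E[I_jI_k]-\gamma_\Delta(j-k)|\le C\Delta^{2H}(jk)^{H-1}.$$
As $n\ge T/\Delta_0\to\infty$, we conclude that
$$E\sum_jI_j^2=2nd+o(n\Delta^{2H}),\qquad \operatorname{Var}\sum_jI_j^2=2\sum_{j,k}(E[I_jI_k])^2=o(n^2\Delta^{4H}).$$
This proves (3.6). ∎

*Proof of Theorem 1.4 and Theorem 1.5(1).* By (2.3), $Q=O(T)$. Lemmas 3.5 and 3.6 give $\tau\sim N\rho\sigma/(2m)$, so the model is nondegenerate for large $T$.

In (3.5) we have $E\|\bar Y-Y\|^2=O(1)$. Hence Lemma 3.6(2) yields
$$E\|\bar Y\|^2\sim\sigma^2T,\qquad \|g\|^2=o(T),\qquad \|h\|^2=o(T),$$
where $h=\Sigma b/\tau=-E[\bar Y\xi]$. It follows that
$$q\sim\varepsilon\sim\frac{\sigma m}{v\rho}Te^{-\theta T},\qquad \lambda\sim\frac{\sigma m\theta}{\pi v\rho}T^2e^{-\theta T}.$$
Here $m/\rho$ equals $\theta$ if $\Delta=0$, and $\sinh(\theta\Delta)/\Delta$ otherwise.

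The map $x\mapsto N(x-m)/(2m\rho\sigma)$ sends $\theta_\nu$ to $\tilde S_T$ or $\check S_n$. By Lemma 3.5, it sends $z$ to $w/\sigma+O(Te^{-\theta T})$. Since $Te^{-\theta T}=o(\lambda)$, Theorem 1.2 and Lemma 2.1(2) prove (1.4) and the formula for $D(\check\theta_n)$.

Finally, Lemmas 2.1(2) and 3.6(1) give
$$d_{TV}(\mathcal C_{w/\sigma},\mathcal C_{\mathrm i})=\frac{1+o(1)}{\pi\sigma}|w-\mathrm i\sigma|=O(T^{H-1}). \tag{3.8}$$
The triangle inequality gives the remaining assertions. ∎

*Proof of Theorem 1.5(2)–(4).* In this proof $Z=\zeta/v$, so that $X=NZ\omega-Y$. Since $\omega(t_j)=\rho\,\omega(t_{j-1})$,
$$\hat S_n=\frac N{2m\sigma}\,\frac{A(X)}{\|X\|^2},\qquad A(X)=NZ\eta+A(Y),\qquad a_n=\frac M{\sigma N}. \tag{3.9}$$
If $a_n\to\infty$, Lemma 3.6 gives $A(X)/M\to-1$ and $2m\|X\|^2/N^2\to Z^2$ in probability. This proves (4).

Suppose now that $a_n$ is bounded. Since $M\ge\theta\sigma^2T$, we have $\sqrt T/N=o(a_n)$. On the grid $t_0,\dots,t_n$, redefine
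$$g=E[YZ],\qquad W=Zg-Y,\qquad b=N\omega-g.$$
Then $X=Zb+W$, with $W$ independent of $Z$. Moreover $E\|W\|^2=O(T)$ and $2m\|b\|^2=N^2(1+o(a_n))$.

Write $A(Y)=A(g)Z^2+ZJ+A(W)$, where $J$ is linear in $W$. By independence,
$$\operatorname{Var}A(Y)=2A(g)^2+EJ^2+\operatorname{Var}A(W),\qquad EA(Y)=A(g)+EA(W).$$
Lemma 3.6(3) thus implies
$$|A(g)|+\|J\|_2+\|A(W)+M\|_2=o(M). \tag{3.10}$$

Put $\mu=(N\beta+A(g))/\|b\|^2$, so that $\mu=O(1/N)$. This choice removes the term in $Z^2$:
$$A(X)-\mu\|X\|^2=Z\big[N(\eta-\beta Z)+J-2\mu\langle b,W\rangle\big]+A(W)-\mu\|W\|^2.$$
The bracket is a centered Gaussian variable independent of $Z$. Write it as $\hat\tau\xi$ with $\xi$ standard normal. By (3.10) and $\|\mu\langle b,W\rangle\|_2=O(\sqrt T)$,
$$\hat\tau=N(\varsigma+o(a_n))\sim N\sigma.$$

Set
$$F=\frac{A(W)-\mu\|W\|^2}{\hat\tau},\qquad u=\frac b{\|b\|},\qquad V=\frac W{\|b\|},$$
and let $U=(\xi Z+F)/\|Zu+V\|^2$. Regressing $W$ on $\xi$ puts $U$ in the form required by Proposition 3.4. The estimates above give
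$$\|F+a_n\|_2=o(a_n),\qquad E\|V\|^2=o(a_n^2).$$
They also give, by (3.9),
$$\hat S_n=\operatorname{Re}w'+(\operatorname{Im}w')\,U,\qquad w'=\frac N{2m\sigma}\Big(\mu+\frac{\mathrm i\hat\tau}{\|b\|^2}\Big)=\frac w\sigma+o(a_n)\longrightarrow\mathrm i.$$

If $a_n\to a>0$, Proposition 3.4(b) gives $d_{TV}(U,\Lambda_{-a})\to0$. Translations and dilations act continuously on $L^1$, so (3) follows.

If $a_n\to0$, apply Proposition 3.4(a) with $\varepsilon=a_n$. Since $q\sim-a_n$, we obtain
$$D(\hat\theta_n)\sim d_{TV}(\hat S_n,\mathcal C_{w/\sigma})\sim d_K(\hat S_n,\mathcal C_{w/\sigma})\sim\pi^{-1}a_n\log(1/a_n). \tag{3.11}$$
Together with (3.8), this proves (2). ∎

*Verification of the examples.* Under Hypothesis 1.1, Fubini's theorem, (2.4) and the proof of Lemma 3.6(1) give
$$v\beta_T=k_T+\int_0^\infty\!\!\int_0^Te^{-\theta x}\omega(y)\Phi(x,y)\,dy\,dx,$$
$$E\eta_T^2=\sigma^2+O(e^{-\theta T})+\int_0^T\!\!\int_0^T\omega(x)\omega(y)\Phi(x,y)\,dy\,dx,$$
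where $k_T=2\theta\int_0^T\omega(t)r(t)\,dt-r(T)+\sigma^2e^{-\theta T}$. In each integral weighted by $\omega$, the range $[0,T/2]$ contributes an exponentially small amount, and dominated convergence applies on the rest. In particular, $k_T\sim r(T)$ for $H\ne1/2$, while $k_T=Te^{-\theta T}$ for $H=1/2$.

*Example 1.6.* For fBm, $\Phi=0$ and $v=\sigma$, so $|w_T-\mathrm i\sigma|\sim|r(T)|/\sigma$.

For sub-fractional Brownian motion [18], $\Phi(x,y)=-H(2H-1)(x+y)^{2H-2}$ and $v^2=(2-2H)\sigma^2>0$. The leading terms of $v\beta_T$ cancel, so $\beta_T=o(T^{2H-2})$. Also
$$\varsigma_T-\sigma\sim-\frac{H(2H-1)(2T)^{2H-2}}{2\sigma\theta^2}.$$
In both cases (1.5) gives the stated rate.

*Example 1.7.* Here $\Phi(x,y)=H^2(xy)^{H-1}$ and $v\ge\sigma$. Thus $v\beta_T\sim H^2\Gamma(H)\theta^{-H-1}T^{H-1}$, while $\varsigma_T-\sigma=O(T^{2H-2})$. Apply (1.5).

*Example 1.8.* For continuous observation, $v=\sigma$ and $w_T=\mathrm i\sigma+O(Te^{-\theta T})$, so (1.4) applies.

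For a fixed mesh, the variables $X_{t_j}-\rho X_{t_{j-1}}$ are independent with variance $(\rho^2-1)\sigma^2$, and $\zeta=\sum_{j\ge1}\rho^{-j}(X_{t_j}-\rho X_{t_{j-1}})$. Hence
$$a_n=(\rho-\rho^{-1})n\rho^{-n},\qquad \beta=\sigma a_n,\qquad E\eta^2=\sigma^2(1-\rho^{-2n}).$$
So $w/\sigma=\mathrm i+O(a_n)$, and (3.11) gives the claim.

*Example 1.9.* The covariance is the double integral of $\alpha(1-\alpha)(x+y)^{\alpha-2}$. The same calculation, without the fBm terms, gives
$$v^2=\alpha(1-\alpha)\Gamma(\alpha)\theta^{-\alpha},\qquad \beta_T=O(T^{\alpha-2}),\qquad \varsigma_T^2\sim\alpha(1-\alpha)\theta^{-2}(2T)^{\alpha-2}.$$
Thus $T^{1-\alpha/2}\,2\theta w_T/v\to\mathrm i\sqrt{(2\theta)^\alpha/\Gamma(\alpha)}$, and the bound in Corollary 1.3(b) tends to zero. ∎

## References

1. A. Alsenafi, M. Al-Foraih, K. Es-Sebaiy. Least squares estimation for non-ergodic weighted fractional Ornstein–Uhlenbeck process of general parameters. *AIMS Math.* 6 (2021), 12780–12794.
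2. T. W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. *Ann. Math. Statist.* 30 (1959), 676–687.
3. O. E. Barndorff-Nielsen. Normal inverse Gaussian distributions and stochastic volatility modelling. *Scand. J. Statist.* 24 (1997), 1–13.
4. R. Belfadli, K. Es-Sebaiy, Y. Ouknine. Parameter estimation for fractional Ornstein–Uhlenbeck processes: non-ergodic case. arXiv:1102.5491.
5. B. Bercu, L. Coutin, N. Savy. Sharp large deviations for the non-stationary Ornstein–Uhlenbeck process. arXiv:1111.6086.
6. K. S. Blumensaat. Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.
7. Y. Chen, H. Zhou. Parameter estimation for an Ornstein–Uhlenbeck process driven by a general Gaussian noise. *Acta Math. Sci.* 41 (2021), 573–595.
8. P. Cheridito, H. Kawaguchi, M. Maejima. Fractional Ornstein–Uhlenbeck processes. *Electron. J. Probab.* 8 (2003), no. 3.
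9. M. El Machkouri, K. Es-Sebaiy, Y. Ouknine. Least squares estimator for non-ergodic Ornstein–Uhlenbeck processes driven by Gaussian processes. *J. Korean Statist. Soc.* 45 (2016), 329–341.
10. K. Es-Sebaiy, Y. Chen. New Berry–Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163.
11. Y. Hu, D. Nualart. Parameter estimation for fractional Ornstein–Uhlenbeck processes. *Statist. Probab. Lett.* 80 (2010), 1030–1038.
12. H. Jiang, Y. Pan, W. Xiao, Q. Yang, J. Yu. Asymptotic theory for explosive fractional Ornstein–Uhlenbeck processes. *Electron. J. Stat.* 18 (2024), 3931–3974.
13. Y. Lu. Parameter estimation of non-ergodic Ornstein–Uhlenbeck processes driven by general Gaussian processes. arXiv:2207.13355.
14. T. Magdalinos, K. Petrova. OLS limit theory for drifting sequences of parameters on the explosive side of unity. Federal Reserve Bank of New York Staff Report 1113 (2024, revised 2025).
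15. P. McCullagh. Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24 (1996), 787–808.
16. F. Nielsen, K. Okamura. On $f$-divergences between Cauchy distributions. *IEEE Trans. Inform. Theory* 69 (2023); arXiv:2101.12459.
17. I. Nourdin, G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.* 123 (2013), 651–674.
18. T. Bojdecki, L. G. Gorostiza, A. Talarczyk. Sub-fractional Brownian motion and its relation to occupation times. *Statist. Probab. Lett.* 69 (2004), 405–419.
19. J. S. White. The limiting distribution of the serial correlation coefficient in the explosive case. *Ann. Math. Statist.* 29 (1958), 1188–1197.
20. K. Es-Sebaiy, F. Alazemi, M. Al-Foraih. Least squares type estimation for discretely observed non-ergodic Gaussian Ornstein–Uhlenbeck processes. *Acta Math. Sci.* 39 (2019), 989–1002.
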